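# Seen in Small Groups: Why Low-Order Error Rates Certify Totally Positive Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Beaumaster and Schrater showed that the joint error rates of $k$ beliefs at a time can decide every deployment of a theory-of-mind module only if no more than $k$ wrong beliefs interact. We show that total positivity (MTP₂) removes this obstacle up to any fixed tolerance. Take a totally positive module in which no error is certain given the others, and whose dependence has bounded *depth*, a condition that lets any number of observers share one blind spot. Error rates of bounded order then determine its whole error law in transport distance, and they yield a surrogate module in polynomial time. The order does not depend on team size, error load or the task's interactions. Modules with $r$ hidden difficulty factors and bounded residual overdispersion need order $O(r+1)$. Every totally positive module on $P$ beliefs needs only order $o(P)$. Positive association is not enough: it can require order $\Omega(P)$ even when each error is correlated with boundedly many others.

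## 1 Introduction

A team that acts on inferred beliefs should know, before deployment, whether doing so will help. The answer is an expectation over $2^P$ patterns of right and wrong beliefs. An evaluation reports much less: how often single beliefs, pairs and perhaps triples are wrong.

Beaumaster and Schrater [1] asked when such a report is enough. Their Theorem 2 says that rates of order $k$ decide every module correctly only when the task has no interaction above order $k$. Their Blind-Spot Gate therefore truncates the task at pairs, and it has no guarantee when higher interactions are present. They leave open the case of modules that make many errors together.

We leave the task's interactions unrestricted and restrict the module's dependence. The restriction is suggested by their data, in which the language models' joint error tables for each teammate are totally positive. In [1] this fact serves only to establish positive association. It turns out to be much stronger: associated modules can hide their structure from every small group of beliefs, and totally positive modules of bounded depth cannot.

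**Contributions.** (1) A certificate of bounded order, with an error bound valid at every error load (Theorem 1, Corollary 1). (2) An extension to hidden difficulty, and sublinear order for all totally positive modules (Theorem 2). (3) Counterexamples showing why total positivity, bounded depth and bounded stakes are assumed (Theorem 3).

| hypothesis on the module | order, at fixed tolerance | result |
|---|---|---|
| MTP₂, soft, bounded depth | $O(1)$ | Theorem 1 |
| MTP₂, $r$ factors, bounded overdispersion | $O(r+1)$ | Theorem 2(a) |
| MTP₂ only | $O(P/\log\log P)$ | Theorem 2(b) |
| associated, bounded overdispersion | $\Omega(P)$ can be necessary | Theorem 3(a) |

## 2 Related work

**Low-order marginals.** Laws with equal $k$-wise marginals can be far apart. This is the subject of bounded indistinguishability [2], which has also been studied for sources with simple samplers [3]. For stationary Bernoulli processes, finite marginals together with entropy determine the process in transport distance [4]. We assume no stationarity and no geometry, and we do not measure entropy.

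**Learning dependent models.** The closest result we know is that of Moitra, Mossel and Sandon [5], who learn censored Markov random fields in transport distance under a high-temperature condition. Bresler, Koehler, Moitra and Mossel [6] learn ferromagnetic models with hidden units under a degree bound. Our modules need no graph, degree bound, bound on the order of interactions or high-temperature condition.

**Influences under positive dependence.** Graham and Grimmett [7] transferred influence inequalities to totally positive laws through a monotone sequential sampler, which also underlies [8]. We use that sampler together with Friedgut's junta argument [9], a greedy selection argument like Bresler's [10], and random pinning [11]. The new step is to invert the sampler using low-order rates alone. This exposes the independent randomness behind the errors, so that the sampler itself can be fitted.

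## 3 Total positivity and depth

**Setup.** A module is the law of $X\in\{0,1\}^P$, where $X_u=1$ means that belief $u$ is wrong. Its load is $N=\sum_uX_u$. Its order-$k$ rates are
$$m(S)=\Pr[X_u=1\text{ for all }u\in S],\qquad |S|\le k .$$

A task is a benefit function $\bar B:\{0,1\}^P\to\mathbb R$. The *stake* of belief $u$ is the largest change in $\bar B$ that flipping $x_u$ can cause, and $L$ is the sum of the stakes. In the normalized additive model of [1], $L$ does not grow with the team.

The transport distance between two modules is
$$\bar d(\mu,\nu)=\min_{\text{couplings}}\ \frac1P\sum_u\Pr[X_u\ne X'_u].$$
If every stake is at most $s/P$, their expected benefits differ by at most $s\,\bar d(\mu,\nu)$.

A law is *totally positive* (MTP₂) if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$. We use three standard facts, which also hold for ordered non-binary coordinates.

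- **(F1)** MTP₂ is preserved by products of densities, by marginalization and by restriction to a sublattice. In particular it is preserved by conditioning on coordinates [12].
- **(F2)** MTP₂ laws are positively associated: non-decreasing functions have non-negative covariance [13].
- **(F3)** Raising the value on which one coordinate is conditioned makes the others stochastically larger. To see this, restrict that coordinate to the two values and apply (F2).

A module is *$\eta$-soft* if every pattern has positive probability and $\Pr[X_u=1\mid\text{all other beliefs}]\in[\eta,1-\eta]$ always. Adding *slips*, that is, flipping each bit independently with probability $\eta\le1/2$, makes any module $\eta$-soft. Slips preserve MTP₂ by (F1), and they multiply covariances of distinct beliefs by $(1-2\eta)^2$. Each new rate is a combination of old rates of no greater order, with non-negative weights of total at most 1.

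Number the beliefs in any fixed way. The *depth* of a totally positive module is
$$\max_u\ \sum_{v\le u}\mathbb E\,\mathrm{Cov}(X_v,X_u\mid X_{<v}).$$
Depth counts only the dependence that earlier beliefs have not already explained.

**Proposition 1 (Evidence lowers covariance).** *Reveal coordinates of a totally positive module one at a time, with each choice and the decision to stop based on the values seen. Then the conditional covariance of any two coordinates is a non-negative supermartingale.*

*Proof.* Every conditional law that arises is MTP₂, so the covariance is non-negative. By the law of total covariance, one query lowers it in expectation by the covariance of the two new conditional means. Both means are non-decreasing in the answer by (F3), so their covariance is non-negative. ∎

**Proposition 2 (Modules of bounded depth).** *The following hold for every numbering.*

*(a) A totally positive module has depth at most $\max_u\sum_v\mathrm{Cov}(X_u,X_v)$.*

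*(b) Let targets $t$ have totally positive blind-spot indicators $\Theta_t\in\{0,1\}$, with $\mathrm{Var}\,\Theta_t\ge\sigma^2$ and $\sum_{t'}\mathrm{Cov}(\Theta_t,\Theta_{t'})\le\chi$. Let each belief $u$ copy the indicator of its target $t(u)$, with slips at rate $\eta\in(0,1/2)$. This module is totally positive and $\eta$-soft. Its depth is at most $1/4+\chi/\sigma$, however many observers each target has.*

*Proof.* Part (a) follows from Proposition 1.

In (b), total positivity follows from (F1). Put $\lambda=2\sqrt{\eta(1-\eta)}$. Let $v<u$ be a belief about target $t$, and let $R$ record the $j$ beliefs about $t$ that precede $v$. Given $\Theta_t$, the record $R$ is independent of $\Theta_{t(u)}$. Proposition 1 therefore gives
$$\mathbb E\,\mathrm{Cov}(X_v,X_u\mid X_{<v})\le\mathbb E\,\mathrm{Cov}(X_v,X_u\mid R)=(1-\lambda^2)\frac{\mathrm{Cov}(\Theta_t,\Theta_{t(u)})}{\mathrm{Var}\,\Theta_t}\,\mathbb E\,\mathrm{Var}(\Theta_t\mid R).$$
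By Bayes' rule,
$$\mathbb E\,\mathrm{Var}(\Theta_t\mid R)\le\tfrac12\,\mathbb E\sqrt{\mathrm{Var}(\Theta_t\mid R)}=\tfrac12\lambda^j\sqrt{\mathrm{Var}\,\Theta_t}.$$
Summing over $j\ge0$ and over $t$ gives at most $\chi/\sigma$. The term $v=u$ adds at most $1/4$. ∎

## 4 Certification under total positivity

**Theorem 1 (Bounded order suffices).** *For $D\ge1$ and $\eta,\delta\in(0,1/2]$ there are*
$$k\le\exp\exp\!\big(CD/(\eta\delta)\big)\qquad\text{and}\qquad\gamma\in(0,\delta],$$
*with $C$ absolute and both independent of $P$, and an algorithm with the following property.*

*Its input is the order-$k$ rates, each within $\pm\gamma$, of an $\eta$-soft totally positive module $X$ of depth at most $D$. In time polynomial in $P$ it outputs a sampler for a surrogate module $\tilde X$. The two modules have a coupling in which*
$$\Pr[X_u\ne\tilde X_u]\le\delta\qquad\text{for every }u.$$

*Proof sketch.* Generate the errors in order from independent uniform seeds. Depth bounds the total influence of the seeds on each error, so each error is nearly a function of a few seeds. A conditional form of this argument shows that each seed can be nearly reconstructed from a few errors. The joint law of an error and its seeds is thus visible in low-order rates. We fit each error to its reconstructed seeds and run the fitted functions on fresh seeds. Appendix A gives the full proof. ∎

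By Hoeffding's inequality, $\lceil\gamma^{-2}\log(2P^k/\alpha)\rceil$ independent episodes supply the input with probability at least $1-\alpha$. This is $O(\log P)$ episodes.

**Corollary 1 (A gate with a guarantee).** *Under the hypotheses of Theorem 1, for all tasks simultaneously,*
$$|\mathbb E\bar B(X)-\mathbb E\bar B(\tilde X)|\le\delta L .$$
*The rule "act iff $\mathbb E\bar B(\tilde X)>\delta L$" never approves a harmful deployment, and it approves every deployment whose benefit exceeds $2\delta L$.*

*Proof.* In the coupling, $|\bar B(X)-\bar B(\tilde X)|$ is at most the total stake of the beliefs on which $X$ and $\tilde X$ differ. Take expectations. ∎

The surrogate's benefit can be estimated by injection replays, so the module is never deployed.

Graded difficulty, as in the item-response model used in [1], can make depth grow with the team. To cover it, say that a module has *$r$ factors and overdispersion $\chi$* if there is $\Theta=(\Theta_1,\dots,\Theta_r)$ such that $(X,\Theta)$ is MTP₂ and
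$$\mathbb E\,\mathrm{Var}(N\mid\Theta)\le\chi P .$$
Each factor takes finitely many ordered values, with no bound on their number. The certificate never sees the factors. For $r=0$, the variance condition can be checked from order-2 rates.

**Theorem 2 (Hidden difficulty, and all totally positive modules).** *Let $\mu,\nu$ be totally positive modules with equal order-$k$ rates, and let $\delta\in(0,1/2]$. Then $\bar d(\mu,\nu)\le\delta$ in either of the following cases.*

*(a) Each has at most $r$ factors and overdispersion $\chi\ge1$, and $k\ge(r+1)\,C(\chi,\delta)$.*

*(b) $P\ge16$ and $k\ge C\delta^{-4}P/\log\log P$, with $C$ absolute.*

*Proof sketch.* Conditioning on $O(r+1)$ random beliefs nearly fixes the load. By (F3), the factors then have little room to move the law in transport distance. Theorem 1 handles the remaining dependence. Appendix B gives the full proof. ∎

Theorem 2 needs no softness. The corresponding rule acts when every module in the class with the reported rates is beneficial. It is safe, and when stakes are at most $s/P$ it forgoes at most $s\delta$.

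> **Assumptions.** Total positivity is assumed for the whole error vector, whereas [1] checks it only for the beliefs about each teammate. As in [1], the expected benefit is taken to be a function of the error pattern. Damage may overlap, compound or do both, at any order.

## 5 Why the hypotheses are needed

**Theorem 3 (Three ways to fail).**

*(a) Association. There is $c>0$ such that, for infinitely many $P$, two positively associated modules have equal rates up to order $cP$ and both satisfy $\sum_v\mathrm{Cov}(X_u,X_v)\le1800$ for every $u$. Yet some non-increasing task with stakes at most $2/P$ gives one a benefit of at least $1/64$ and the other at most $-1/64$.*

*(b) Unbounded depth. For every $k$ and $\gamma>0$, there are two $\frac1{20}$-soft totally positive modules whose order-$k$ rates agree within $\gamma$ and whose distance is at least $1/4$.*

*(c) Unbounded stakes. For every $k$, there are two $\frac14$-soft totally positive modules of depth at most 1 with equal order-$k$ rates. Some task with values $\pm1$ gives one a benefit of at least $1/2$ and the other at most $-1/2$.*

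The proof is in Appendix C. In part (a), every error is a non-decreasing function of six independent causes. This is the kind of mechanism that [1] uses to motivate association, and it does not support a low-order certificate.

## 6 Discussion

**The kind of dependence sets the order.** Association is enough to give the sign of the effect of shared errors when damage overlaps or compounds [1]. Total positivity and bounded depth give its size, from bounded-order rates, for every task with bounded total stake. A high error load is no obstacle.

**Limitations and future work.** The order in Theorem 1 is doubly exponential in its parameters. The theorem shows how certification scales with the team, but it is not a practical procedure for twelve beliefs. If complete error patterns are on record and only one task matters, replaying them is simpler.

We have not found the optimal order for unrestricted totally positive modules. Theorem 2(b) shows that it is sublinear. Theorem 3(b) excludes bounded order at fixed precision, but leaves open what exact rates can do.

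## Appendix A. Proof of Theorem 1

**Setting.** Put $p_v=\Pr[X_v=1\mid X_{<v}]$. By softness and (F3), this is a non-decreasing function of $X_{<v}$ with values in $[\eta,1-\eta]$. Generate $X$ from independent uniform seeds $U_v$ by
$$X_v=\mathbf 1[U_v<p_v].$$
Let $\omega_{v,b}$, for $b\ge1$, be the binary digits of $U_v$.

**Step 1: a monotone function needs few digits.** Let $f:\{0,1\}^P\to[0,1]$ be non-decreasing, and let $d\ge1$ be an integer. Define
$$a_v=\mathbb E\,\mathrm{Cov}(X_v,f(X)\mid X_{<v}),\qquad A=\sum_va_v,\qquad J=\{(v,b):2^{2-b}a_v/\eta\ge36^{-d}\}.$$
We claim that
$$\mathbb E\big(f(X)-\mathbb E[f(X)\mid\omega_J]\big)^2\le\frac{2A}{\eta d}.\tag{1}$$

Write $F(\omega)=f(X)$, and let $I_{v,b}$ be the expected absolute change in $F$ when digit $(v,b)$ is flipped. Fix all seeds except $U_v$. Then $F$ takes one value $F^1$ when $U_v<p_v$ and another value $F^0$ otherwise. Later thresholds are non-decreasing in earlier errors, so $F^1\ge F^0$. Moreover,
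$$\mathbb E[F^1-F^0\mid X_{<v}]=\frac{\mathrm{Cov}(X_v,f(X)\mid X_{<v})}{p_v(1-p_v)}.$$
Flipping digit $b$ moves $U_v$ by $2^{-b}$, and so crosses $p_v$ with probability at most $2^{1-b}$. Since $p_v(1-p_v)\ge\eta/2$,
$$I_{v,b}\le2^{2-b}a_v/\eta,\qquad T:=\sum_{v,b}I_{v,b}\le4A/\eta .$$

We finish with Friedgut's argument. Expand $F=\sum_S\hat F(S)w_S$ in Walsh functions. For a digit $e$, let $F_e=\sum_{S\ni e}\hat F(S)w_S$. Then $2F_e$ is the change caused by flipping $e$, so $|2F_e|\le1$ and
$$\|F_e\|_2^2\le I_e/4,\qquad\|F_e\|_{4/3}^2\le I_e^{3/2}/4 .$$
The first bound gives $\sum_S|S|\hat F(S)^2\le T/4$. Hence the sets with $|S|>d$ carry weight at most $T/(4d)$.

The Bonami–Beckner inequality [14] states that $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$. For $e\notin J$ we have $I_e<36^{-d}$, so
$$\sum_{S\ni e,\ |S|\le d}\hat F(S)^2\le3^dI_e^{3/2}/4\le2^{-d}I_e/4 .$$
Summing over $e\notin J$ gives at most $T/(4d)$. The left side of (1) equals $\sum_{S\not\subseteq J}\hat F(S)^2$, which is therefore at most $T/(2d)\le2A/(\eta d)$.

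**Step 2: each error is a function of few seeds.** Apply (1) with $f(X)=X_u$. Here $A\le D$ and every $a_v\le1/4$. Put
$$d=\lceil16D/(\eta\delta)\rceil,\qquad M=\lceil4D\,36^d/\eta\rceil .$$
Then $|J|\le M$, and every $(v,b)\in J$ has $2^b\le M$. Let $Z_v$ be the string of the first $\lfloor\log_2M\rfloor$ digits of $U_v$.

Let $g=\mathbb E[X_u\mid\omega_J]$. Rounding $g$ predicts $X_u$ with error probability
$$\mathbb E\min(g,1-g)\le2\,\mathbb E(X_u-g)^2\le\delta/4 .$$
So some Boolean function $\varphi_u$ of at most $M$ of the strings $Z_v$ satisfies
$$\Pr[X_u\ne\varphi_u(Z)]\le\delta/4.\tag{2}$$

**Step 3: each threshold is a function of few errors.** Put
$$\zeta=\Big(\frac{\delta}{16M^2}\Big)^2,\qquad d'=\Big\lceil\frac{4D}{\eta\zeta}\Big\rceil,\qquad\kappa=\frac\eta2\,36^{-d'},\qquad K=\Big\lceil\frac1{\kappa^2\zeta}\Big\rceil .$$
We claim that for each $u$ there is a decision tree, making at most $K$ queries to $X_{<u}$, such that $q_u=\mathbb E[X_u\mid\text{leaf}]$ satisfies
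$$\mathbb E(p_u-q_u)^2\le\zeta.\tag{3}$$

At each node, query some $v<u$ with $\mathrm{Cov}(X_v,X_u\mid\text{node})\ge\kappa$. Stop if there is none, or after $K$ queries. A query moves the martingale $\mathbb E[X_u\mid\text{node}]$ with conditional variance
$$\frac{\mathrm{Cov}(X_v,X_u\mid\text{node})^2}{\mathrm{Var}(X_v\mid\text{node})}\ge4\kappa^2 .$$
The martingale's total variance is at most $1/4$. So the expected number of queries is at most $1/(16\kappa^2)$, and the tree makes $K$ queries with probability at most $\zeta/16$.

For a leaf $\ell$ and $v<u$, define
$$a_v^\ell=\mathbb E\big[\mathrm{Cov}(X_v,X_u\mid X_{<v},\ell)\,\big|\,\ell\big]\ge0 .$$
This is zero if $v$ was queried. It is unchanged if $X_u$ is replaced by $p_u$, because everything else in it is a function of $X_{<u}$. We apply Proposition 1 in two orders.

- Reveal $\ell$ first and then $X_{<v}$. This gives $a_v^\ell\le\mathrm{Cov}(X_v,X_u\mid\ell)$, which is less than $\kappa$ at every leaf reached in fewer than $K$ queries.
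- Reveal $X_{<v}$ first and then run the tree. This gives $\mathbb E\,a_v^\ell\le\mathbb E\,\mathrm{Cov}(X_v,X_u\mid X_{<v})$, so $\mathbb E\sum_va_v^\ell\le D$.

Take a leaf reached in fewer than $K$ queries. The conditional law of the unqueried beliefs before $u$ is totally positive and $\eta$-soft. Apply (1) to this law, with $f=p_u$ and with $d'$ in place of $d$. Every $a_v^\ell$ is less than $\kappa$, so $J$ is empty and
$$\mathrm{Var}(p_u\mid\ell)\le\frac2{\eta d'}\sum_va_v^\ell .$$
Since $q_u=\mathbb E[p_u\mid\ell]$, averaging over all leaves gives
$$\mathbb E(p_u-q_u)^2\le\frac\zeta{16}+\frac{2D}{\eta d'}\le\zeta .$$

**Step 4: fitting the thresholds.** Set
$$k=M(K+1)+1,\qquad\gamma=4^{-k}\zeta .$$
Consider any $[0,1]$-valued function of $X$ computed by a tree with at most $k$ queries. The tree has at most $2^k$ leaves. By inclusion–exclusion, each leaf probability is a signed sum of at most $2^k$ order-$k$ rates. The input therefore gives an estimate of the function's mean that is correct within $\zeta$.

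For each $v$, the algorithm considers all trees $q$ that make at most $K$ queries to $X_{<v}$ and whose leaf values are multiples of $\zeta$ in $[0,1)$. It picks the tree $\hat q_v$ that minimizes the estimate of
$$\mathbb E(X_v-q)^2=\mathbb E(X_v-p_v)^2+\mathbb E(p_v-q)^2 .$$
Rounding down the leaf values of the tree in (3) adds at most $\zeta^2$ to its loss. Hence
$$\mathbb E(p_v-\hat q_v)^2\le\zeta+\zeta^2+2\zeta\le4\zeta .$$

**Step 5: reconstructing the seeds.** Let the $V_v$ be independent uniforms, independent of $X$, and put
$$U_v=\begin{cases}p_vV_v&\text{if }X_v=1,\\ p_v+(1-p_v)V_v&\text{if }X_v=0.\end{cases}$$
Given $(X_{<v},V_{<v})$, the variable $U_v$ is uniform, and $X_v=\mathbf 1[U_v<p_v]$. So $(X,U)$ has exactly the joint law described in the Setting.

Define $\hat U_v$ by the same formula with $\hat q_v$ in place of $p_v$, and let $\hat Z_v$ be its first $\lfloor\log_2M\rfloor$ digits. Then $|U_v-\hat U_v|\le|p_v-\hat q_v|$, and this bound is a function of $X_{<v}$. The two digit strings can differ only if $U_v$ lies within that distance of one of at most $M$ grid points. Therefore
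$$\Pr[Z_v\ne\hat Z_v]\le2M\,\mathbb E|p_v-\hat q_v|\le4M\sqrt\zeta=\frac{\delta}{4M}.$$
So for every function $\varphi$ of at most $M$ strings,
$$\Pr[\varphi(Z)\ne\varphi(\hat Z)]\le\delta/4.\tag{4}$$

**Step 6: fitting the sampler.** For such a Boolean $\varphi$, the quantity $\Pr[X_u\ne\varphi(\hat Z)\mid X]$ depends only on $X_u$ and on at most $M$ pairs $(X_v,\hat q_v)$. A tree with at most $k$ queries computes it. By Step 4, the algorithm can estimate $\Pr[X_u\ne\varphi(\hat Z)]$ within $\zeta$.

Let $\hat\varphi_u$ minimize this estimate. Using (2) once and (4) twice,
$$\Pr[X_u\ne\hat\varphi_u(Z)]\le\frac{3\delta}4+2\zeta\le\delta .$$
The surrogate is $\tilde X_u=\hat\varphi_u(Z)$. Sampling it requires only independent fair bits, and the last display gives the required coupling.

Each search ranges over polynomially many candidates, with an exponent depending only on $D,\eta,\delta$. Finally, $M$ and $1/\zeta$ are $\exp O(D/(\eta\delta))$, and $K=\exp O(D/(\eta\zeta))$. This gives the stated bound on $k$. ∎

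## Appendix B. Proof of Theorem 2

**Step 1: no factors.** We first prove a robust statement.

> For $\chi\ge1$ and $\delta\in(0,1/2]$ there are $k_0\le\exp\exp(C\chi/\delta^3)$ and $\rho>0$ with the following property. Suppose $\mu$ and $\nu$ have equal order-$k_0$ rates, and each is within distance $\rho$ of a totally positive law with $\mathrm{Var}\,N\le\chi P$. Then $\bar d(\mu,\nu)\le\delta$.

Put $\theta=\delta/9$. Take $k_0$ and $\gamma$ from Theorem 1, with depth $2\chi/\theta$, softness $\theta$ and tolerance $\theta$. Put $\rho=\theta\gamma/(2k_0)$.

Call the two approximating laws $\mu^*$ and $\nu^*$, and couple them optimally with $\mu$ and $\nu$. Discard each belief $u$ for which either of the following holds:

- $\sum_v\mathrm{Cov}(X_u,X_v)>\chi/\theta$ under $\mu^*$ or under $\nu^*$;
- its disagreement probability exceeds $\rho/\theta$ in one of the two couplings.

The covariances are non-negative and sum to $\mathrm{Var}\,N$. By Markov's inequality, at most $4\theta P$ beliefs are discarded.

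Restrict $\mu^*$ and $\nu^*$ to the remaining beliefs and add slips at rate $\theta$. The resulting laws $\mu^\circ,\nu^\circ$ are totally positive and $\theta$-soft. By Proposition 2(a), their depths are at most $1/4+\chi/\theta\le2\chi/\theta$. Their order-$k_0$ rates differ by at most $2k_0\rho/\theta=\gamma$.

The rates of $\mu^\circ$ are thus a valid input to Theorem 1 for both laws, so one surrogate lies within $\theta$ of both. Now glue the couplings. The discarded beliefs, the two approximations, the slips and the surrogate contribute in turn
$$\bar d(\mu,\nu)\le4\theta+2\rho/\theta+2\theta+2\theta\le9\theta=\delta .$$

**Step 2: pinning.** Draw $m$ beliefs independently and uniformly. For every error pattern, $P$ times their mean estimates $N$ with mean squared error at most $P^2/(4m)$. The conditional expectation does at least as well. So there is a set $S$ with $|S|\le m$ such that
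$$\mathbb E_\mu\mathrm{Var}(N\mid X_S)+\mathbb E_\nu\mathrm{Var}(N\mid X_S)\le\frac{P^2}{2m}.\tag{5}$$

Suppose $k\ge m+k_0$. Then $X_S$ has the same law under both modules, and the conditional laws $\mu_x,\nu_x$ given $X_S=x$ have equal order-$k_0$ rates. Also,
$$\bar d(\mu,\nu)\le\mathbb E_x\,\bar d(\mu_x,\nu_x).$$
It is therefore enough to show that Step 1 applies to $(\mu_x,\nu_x)$, with tolerance $\delta/2$, for a set of $x$ of probability at least $1-\delta/2$.

**Step 3: part (a).** Take $k_0$ and $\rho$ from Step 1 for the parameters $(8\chi/\delta,\ \delta/2)$, and put $m=\lceil64(r+1)/(\rho\delta)^2\rceil$. By adding constant factors, we may assume there are exactly $r$.

Let $\mu^{(j)}$ be the conditional law of $X$ given $X_S,\Theta_1,\dots,\Theta_j$, and let $n_j$ be its mean load. By (F3), $\mu^{(j-1)}$ is a mixture of the possible laws $\mu^{(j)}$, and these are stochastically ordered by the value of $\Theta_j$. Two stochastically ordered laws have a monotone coupling, so their distance is the difference of their mean loads divided by $P$.

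Let $n_j'$ be a copy of $n_j$ that is independent of it given $X_S$ and $\Theta_{<j}$. Convexity of $\bar d$ gives
$$\mathbb E\,\bar d(\mu^{(j-1)},\mu^{(j)})\le\frac{\mathbb E|n_j-n_j'|}P\le\frac{\sqrt{2\,\mathbb E(n_j-n_{j-1})^2}}P .$$
The $n_j$ form a martingale whose squared increments have total mean at most $\mathbb E\,\mathrm{Var}(N\mid X_S)$. By Cauchy–Schwarz and (5),
$$\mathbb E\,\bar d(\mu^{(0)},\mu^{(r)})\le\sqrt{r/m}\le\rho\delta/8 .$$

The law $\mu^{(r)}$ is totally positive, and its load variance has mean at most $\mathbb E\,\mathrm{Var}(N\mid\Theta)\le\chi P$. By Markov's inequality, with probability at least $1-\delta/4$ it is within $\rho$ of $\mu^{(0)}=\mu_x$ and has load variance at most $8\chi P/\delta$.

So $\mu_x$ has the approximation required by Step 1 outside a set of $x$ of probability $\delta/4$. The same holds for $\nu_x$. Step 2 now proves (a), with order $m+k_0\le(r+1)\,C(\chi,\delta)$.

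**Step 4: part (b).** The laws $\mu_x$ and $\nu_x$ are themselves totally positive. By (5), outside a set of $x$ of probability $\delta/2$, both have load variance at most $\chi P$, where $\chi=P/(m\delta)$. For $m\le P$, Step 1 then applies with
$$k_0\le\exp\exp\!\big(C'P/(m\delta^4)\big)$$
for an absolute $C'$.

Choose $m=\lceil2C'P/(\delta^4\log\log P)\rceil$. Then $k_0\le\exp\sqrt{\log P}$, and $m+k_0$ has the stated size. If this $m$ exceeds $P$, then $k\ge P$ and $\mu=\nu$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** We use parity equations that are locally solvable, as in [16], and encode them monotonically.

By Gallager's theorem [15], there is $c'>0$ such that, for infinitely many $n$, some $n\times m$ binary matrix with $m=400n$ has these properties:

- each column has three ones, and each row has 1200;
- any set of at most $c'm$ columns is linearly independent over $\mathbb F_2$.

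View each column $e$ as a set of three variables. Give each variable $v$ two independent fair causes $A_{v,0},A_{v,1}\in\{0,1\}$. For $b\in\mathbb F_2^m$, define a module $\mu_b$ on the $P=2m$ beliefs $(e,i)$, $i\in\mathbb F_2$, by
$$X_{e,i}=1\iff\text{some }z\in\mathbb F_2^e\text{ has }\sum_{v\in e}z_v=i+b_e\text{ and }A_{v,z_v}=1\text{ for all }v\in e .$$
The errors are non-decreasing functions of independent causes, so they are associated. Each shares causes with at most 7200 errors, so its covariances sum to at most 1800.

*The rates agree.* Any set of at most $c'm$ beliefs involves only independent columns. So some $w\in\mathbb F_2^n$ has $\sum_{v\in e}w_v=b_e$ on all of these columns. Swapping the two causes of each variable with $w_v=1$ shows that these beliefs have the same law under $\mu_b$ and $\mu_0$.

*The benefits differ.* Put
$$F(x)=\max_{z\in\mathbb F_2^n}\sum_e(-1)^{\sum_{v\in e}z_v}(x_{e,0}-x_{e,1}).$$
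Flipping one belief changes $F$ by at most 1.

With probability $1/8$, each variable $v\in e$ has exactly one active cause, say $A_{v,z_v^*}$. In that case $X_{e,0}-X_{e,1}=(-1)^{b_e+\sum_{v\in e}z_v^*}$. In every other case the difference is 0. Hence $\mathbb E_{\mu_0}F=m/8$.

For uniformly random $b$ and fixed causes, $F$ is a maximum of $2^n$ sums, each of at most $m$ independent signs. Its mean is at most $\sqrt{2mn\log2}<m/16$. So some $b$ satisfies
$$\mathbb E_{\mu_0}F-\mathbb E_{\mu_b}F\ge m/16=P/32 .$$

The two modules have the same mean load. Take $\bar B=(F-N)/P$ plus the constant that makes their benefits sum to zero. This task is non-increasing, its stakes are at most $2/P$, and the two benefits are as claimed.

**Part (b).** Let the beliefs be the leaves of an $n$-ary tree of height $2h$. Give each non-root vertex an independent centred Gaussian weight of variance $1/h$. In the *odd* module, a belief is wrong if the weights at odd levels on its path have positive sum. The *even* module uses the even levels.

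Both modules are MTP₂. The distinct partial sums have a density that is a product of MTP₂ factors $\exp(-h(g-g')^2/2)$. The relation $x=\mathbf 1[g>0]$ defines a sublattice, so (F1) applies.

*The rates are close.* In both modules the leaf sums have unit variance. Two leaves whose paths split at level $l$ have correlation $\lceil l/2\rceil/h$ in the odd module and $\lfloor l/2\rfloor/h$ in the even one. Gaussian orthant probabilities in at most $k$ dimensions are continuous on the compact set of correlation matrices, and hence uniformly continuous. So for large $h$ the order-$k$ rates agree within $\gamma$, whatever $n$ is.

*The laws are far apart.* Write $Y=2X-1$, with inner product $\langle Y,Y'\rangle=\mathbb E\,P^{-1}\sum_uY_uY'_u$. Let $\Pi_l$ average over the subtrees rooted at level $l$. Then
$$Q=\sum_{l\text{ odd}}(\Pi_l-\Pi_{l-1})$$
is an orthogonal projection.

Let $G_l$ be the conditional mean of $Y$ given the weights at levels at most $l$. For $l<2h$, each entry of $\Pi_lY$ averages $n$ conditionally independent terms in $[-1,1]$. So $\|\Pi_lY-G_l\|\le n^{-1/2}$, and for $l=2h$ the difference is zero.

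In the odd module, $G_0=0$ and $G_l=G_{l-1}$ for even $l\ge2$. Hence $\|(I-Q)Y\|\le(2h+1)/\sqrt n$. In the even module, $G_l=G_{l-1}$ for odd $l$, so $\|QY'\|\le2h/\sqrt n$. Every coupling therefore satisfies
$$\langle Y,Y'\rangle=\langle(I-Q)Y,Y'\rangle+\langle Y,QY'\rangle\le\frac{4h+1}{\sqrt n}.$$
The expected fraction of disagreements is $(1-\langle Y,Y'\rangle)/2$, which is at least $2/5$ for large $n$. Adding slips at rate $1/20$ keeps the rates within $\gamma$ and lowers the distance by at most $1/10$.

**Part (c).** On $k+1$ beliefs, take the law proportional to $\exp(\beta\sum_{u<v}x_ux_v)$ with $\beta>0$. It satisfies the MTP₂ inequality strictly at every incomparable pair. Form two laws by adding $\pm\iota(-1)^{\sum_ux_u}$ to its probabilities. They have the same order-$k$ rates.

Choose $\beta$ small and then $\iota>0$ small. Both laws are then MTP₂ and $\frac14$-soft, with covariance sums at most 1. Form each module from many independent copies of one of these laws. By Proposition 2(a), its depth is at most 1.

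The two laws give different probabilities to even parity. By the law of large numbers, a threshold on the fraction of even blocks separates the modules with probability tending to 1. Let $\bar B=\pm1$ according to that threshold. ∎
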